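# A Sharp Lower Bound on the Number of Estimating Equations in Calibrated Bayesian Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized exponentially tilted empirical likelihood (PETEL) posterior of Tang and Yang gives asymptotically correct credible sets for a $d$-dimensional risk minimizer by solving $d$ estimating equations for Lagrange multipliers. We ask whether fewer equations can suffice. We allow any smooth additive criterion, with finitely many nuisance parameters integrated out and $q$ quantities plugged in as roots of smooth estimating equations. The criterion and the equations do not change with the sample size. We assume a compact sample space, standard nondegeneracy, and a linear independence condition on the derivatives of the loss. This condition is verified for logistic, pseudo-Huber, smoothed quantile and smoothed hinge losses under mild conditions on the design.

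If $q<d$, then for an open dense set of distributions near the reference distribution, the posterior is either inconsistent or has the wrong limiting coverage for every coordinate. PETEL attains $q=d$. Under the same assumptions, with $q=0$, a convergent data-driven learning rate generically fails to make the posterior consistent and calibrated for two coordinates. In contrast, for every smooth loss we construct an augmented Gibbs posterior in which one data-driven ridge weight recovers the whole sandwich covariance, given a known lower bound on the risk Hessian and the gradient covariance.

***Keywords—*** Calibration; Exponentially tilted empirical likelihood; Gibbs posterior; Lower bound; Sandwich covariance

## 1 Introduction

Let $\theta^*\in\mathbb R^d$ minimize the risk $\mathbb E[\ell(X,\theta)]$. The empirical risk minimizer has asymptotic covariance $V=H^{-1}\Delta H^{-1}$, where $H$ is the Hessian of the risk and $\Delta$ is the covariance of the loss gradient. The Gibbs posterior (Bissiri et al., 2016) has asymptotic covariance proportional to $H^{-1}$, so its credible sets are generally not confidence sets (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012).

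One remedy is to tune the learning rate (Syring and Martin, 2019; Lyddon et al., 2019). This can calibrate one functional (Tanaka, 2026), but it calibrates all of them only when $\Delta\propto H$ (Bhattacharya and Martin, 2022). Luo and Cacicedo Germano (2026) quantify the mismatch that the best rate leaves. A second remedy inserts an estimated covariance matrix into the posterior (Müller, 2013; Hoff and Wakefield, 2013; Frazier et al., 2023).

Tang and Yang (2021) take a third route, building on Schennach (2005) and Chib et al. (2018). Their PETEL posterior reproduces all $d(d+1)/2$ entries of $V$, although it solves for only $d$ multipliers. It is natural to ask whether this economy can be taken further. The negative results just cited keep the loss fixed and vary a scalar. They do not exclude a richer criterion whose nuisance parameters learn the missing covariance, helped by a few estimating equations.

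We prove three results for smooth losses on a compact sample space. The first two concern nondegenerate criteria that do not depend on $n$, and losses that satisfy the independence condition in Assumption B.

1. **Exactly $d$ equations are needed** (Theorem 1). With fewer, no finite number of nuisance parameters gives a posterior that is consistent, and calibrated for even one prescribed coordinate, on an open set of distributions near the reference one. Calibrating one coordinate thus takes as many equations as calibrating all of them, and PETEL is optimal in this respect.
2. **Nuisance parameters do not rescue the learning rate** (Theorem 2). Without plug-in equations, no convergent rule for the learning rate gives consistency and calibrates two coordinates on such a set.
3. **One tuning statistic is nevertheless enough** (Theorem 3), if it multiplies a ridge penalty in a suitably augmented loss. The construction needs a known lower bound on $H$ and $\Delta$. It shows that Theorem 1 cannot be extended from roots of estimating equations to arbitrary statistics.

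To prove the lower bound, we move the data distribution along a line on which all limiting parameter values stay fixed. On this line the sandwich variance is a rational function with double poles. Each double pole requires a negative eigenvalue in the Hessian of an associated Lagrangian, and each estimating equation supplies exactly one. Nuisance parameters could remove the poles by learning $H$ and $\Delta$. A Lie bracket argument shows that they would then have to learn infinitely many higher derivatives of the loss, unless further equations are spent.

The use of level sets comes from the theory of elicitation (Osband, 1985; Frongillo and Kash, 2021). The link between Jordan blocks and negative eigenvalues is classical (Gohberg et al., 2005). Lie algebras were used in a similar spirit to rule out finite-dimensional filters (Hazewinkel et al., 1983).

Section 2 defines the class of posteriors, and Section 3 gives the construction. Section 4 states the results, and Section 5 discusses their scope. Appendix A treats the examples. Appendices B and C contain the proofs.

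## 2 Background and Problem Formulation

### 2.1 Notation

The observations $X_1,\dots,X_n$ are i.i.d. from $P$ on a compact metric space $\mathcal X$, and $P_n$ is their empirical distribution. We write $Pf=\int f\,dP$, also for signed measures. A function of $x$ and a Euclidean parameter is *smooth* if, on an open parameter domain, all its parameter derivatives exist and are jointly continuous.

Throughout, $\Theta\subset\mathbb R^d$ is compact and $\ell$ is smooth on a neighborhood of $\Theta$. Put $g=\nabla_\theta\ell$ and $\mathcal R_n(\theta)=P_n\ell(\cdot,\theta)$. Let $\hat\theta$ and $\theta^*(P)$ minimize the empirical and population risks over $\Theta$. With all functions evaluated at $\theta^*(P)$, set
$$
H_P=P\nabla^2\ell,\qquad \Delta_P=P(gg^T),\qquad V_P=H_P^{-1}\Delta_PH_P^{-1}.
$$
We write $\mathbb S$ for the symmetric $d\times d$ matrices and $\partial_y=y^T\nabla_\theta$.

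Fix a reference distribution $P_0$ with support $\mathcal X$. Open sets of distributions are taken among those with a positive continuous density with respect to $P_0$, under the supremum norm on densities. The perturbation directions are
$$
\mathcal D=\{uP_0:\ u\in C(\mathcal X),\ P_0u=0\}.
$$

### 2.2 Posteriors with plug-in equations

Let $\omega=(\theta,\eta)$, where $\eta\in\mathbb R^k$ is a nuisance parameter, and let $\lambda\in\mathbb R^q$. Choose a real-valued criterion $m(x,\omega,\lambda)$ and an $\mathbb R^q$-valued estimating function $h(x,\omega,\lambda)$. Define
$$
\pi_n(\omega)\propto\pi(\omega)\exp\Big\{-\sum_{i=1}^n m\big(X_i,\omega,\lambda_n(\omega)\big)-\alpha_n\mathcal R_n(\theta)\Big\},
\qquad
\sum_{i=1}^n h\big(X_i,\omega,\lambda_n(\omega)\big)=0. \tag{1}
$$
Inference is based on the marginal distribution of $\theta$. No relation between $(m,h)$ and $\ell$ is imposed, and $m$ and $h$ may be designed with knowledge of $P_0$.

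The case $q=0$ contains Gibbs posteriors and smooth parametric Bayesian models. If $h$ does not depend on $\omega$, then $\lambda_n$ is a pilot estimator. Bayesian empirical likelihood has $q=d$, with $m=\log(1+\lambda^Tg)$ and $h=\nabla_\lambda m$.

### 2.3 The PETEL posterior

The PETEL posterior is proportional to $\pi(\theta)e^{-\alpha_n\mathcal R_n(\theta)}\prod_ip_i(\theta)$. Here the probabilities $p_i(\theta)\propto\exp\{\lambda^Tg(X_i,\theta)\}$ satisfy $\sum_ip_i(\theta)g(X_i,\theta)=0$. Take $k=1$, $q=d$ and
$$
m=e^{\eta+\lambda^Tg}-\eta-\lambda^Tg,\qquad h=e^{\lambda^Tg}g. \tag{2}
$$
The gamma integral, as in the multinomial–Poisson transformation (Baker, 1994), gives
$$
\int_{\mathbb R}\exp\Big\{-\sum_{i=1}^nm(X_i,\theta,\eta,\lambda_n)\Big\}\,d\eta=(n-1)!\prod_{i=1}^np_i(\theta).
$$
So PETEL is exactly the $\theta$-marginal of (1) under a flat prior on $\eta$.

## 3 A Gibbs Posterior with One Tuning Statistic

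Fix $a>0$. Choose $\kappa_1>0$ with $\kappa_1\ge 2a^{-1}\sup_{\mathcal X\times\Theta}\|\nabla^2\ell\|_{\rm op}$, and let $\kappa_2=4/a$. Define
$$
\Gamma(x,\theta)=gg^T-\kappa_1^{-1}\nabla^2\ell\in\mathbb S,\qquad
C(x,\theta)=\big(-\nabla^2\ell,\ \Gamma\big)\in\mathbb R^{d\times2d}.
$$
For $v\in\mathbb R^{2d}$, let $C\wedge v$ be the vector with entries $C_{li}v_j-C_{lj}v_i$, for $l\le d$ and $i<j\le2d$.

The nuisance parameter is $\eta=(\varphi,u,\xi)$, where $\varphi\in\Theta$, $u\in\mathbb R^d$ and $\xi\in\mathbb R^{d^2(2d-1)}$. Write $z=\theta-\varphi$ and $v=(z,u)$. The augmented loss is
$$
\tilde m(x,\theta,\eta)=\kappa_1\ell(x,\varphi)+u^T\nabla^2\ell(x,\varphi)z-\tfrac12u^T\Gamma(x,\varphi)u
+\kappa_2\Big\{\tfrac12\|\xi\|^2-\xi^T\big(C(x,\varphi)\wedge v\big)\Big\}.
$$
The only tuned quantity is the scalar
$$
\hat\tau=\|P_nC(\cdot,\hat\theta)\|_{\rm F}^2,
$$
which is computed once. On the set where $\theta,\varphi\in\Theta$ and $\|(v,\xi)\|\le n^{-1/4}$, define
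$$
\tilde\pi_n(\theta,\eta)\propto\pi(\theta)\exp\Big\{-\sum_{i=1}^n\tilde m(X_i,\theta,\eta)-\frac{n\kappa_2\hat\tau}{2}\|v\|^2\Big\}. \tag{3}
$$

The variable $u$ acts as a Lagrange multiplier. Adding a multiple of $\|(PC)v\|^2$ turns the saddle point in $(z,u)$ into a minimum, as in the exact augmented Lagrangian of Di Pillo and Grippo (1979). That term is quadratic in $P$, so it is not an expected loss. Lagrange's identity lets us produce it from $\xi$ and one ridge weight.

## 4 Theoretical Results and their Consequences

### 4.1 Lower bound on the number of estimating equations

**Assumption A.1.** The risk under $P_0$ has a unique minimizer $\theta_0$, which is interior to $\Theta$. The matrices $H_{P_0}$ and $\Delta_{P_0}$ are positive definite.

**Assumption A.2.** The functions $m$ and $h$ are smooth and do not depend on $n$. The prior is continuous and positive on a compact set $\Omega\subset\Theta\times\mathbb R^k$ and vanishes outside it, and $0\le\alpha_n=o(n)$. In addition:

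1. There is a continuous $\lambda_0:\Omega\to\mathbb R^q$ along whose graph $P_0h=0$ and $P_0\nabla_\lambda h$ is nonsingular. The root $\lambda_n$ in (1) is the one in a sufficiently small fixed tube around this graph.
2. The function $\omega\mapsto P_0m(\cdot,\omega,\lambda_0(\omega))$ has a unique minimizer on $\Omega$. This minimizer is interior, and the Hessian there is positive definite.

These are the usual conditions for a Laplace approximation. A posterior on a larger space is covered whenever its mass outside $\Omega$ tends to zero.

The last assumption concerns only the loss. For $j\ge-1$, define a subspace of $C(\mathcal X)$ by
$$
\mathcal F_j(\theta)=\operatorname{span}\big\{1;\ \ \partial^\nu g_l(\cdot,\theta),\ |\nu|\le j+1;\ \ \partial^\nu(g_lg_{l'})(\cdot,\theta),\ |\nu|\le j\big\},
$$
where $\nu$ is a multi-index and $l,l'\le d$. In particular, $\mathcal F_{-1}=\operatorname{span}\{1,g_1,\dots,g_d\}$. For $M,N\in\mathbb S$, put
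$$
F_{M,N}=g^TMg+\operatorname{tr}(N\nabla^2\ell).
$$

**Assumption B.** For every $\theta$ near $\theta_0$, every $j\ge0$, every $y\ne0$ and every $(M,N)\ne(0,0)$,
$$
\partial_y^jF_{M,N}(\cdot,\theta)\notin\mathcal F_{j-1}(\theta).
$$

For $j=0$, this says that $H$ and $\Delta$ can be perturbed freely while $\theta^*$ stays fixed. For $j\ge1$, it says that each differentiation produces a new function of the data. Appendix A verifies it for four standard losses.

We call the posterior *inconsistent at $P$* if its $\theta$-marginal concentrates at a point other than $\theta^*(P)$. We call it *miscalibrated for $y$ at $P$* if, for every $\alpha\in(0,1)$, the probability that the equal-tailed $1-\alpha$ credible interval for $y^T\theta$ covers $y^T\theta^*(P)$ converges to a limit other than $1-\alpha$.

**Theorem 1.** *Suppose Assumption A.1 holds.*

1. *Suppose Assumptions A.2 and B hold, with $q<d$ and any finite $k$. Let $\mathcal Y$ be a finite set of nonzero vectors, such as the coordinate vectors. There are a neighborhood $\mathcal U$ of $P_0$ and an open dense set $\mathcal U'\subset\mathcal U$ such that, at each $P\in\mathcal U'$, the posterior (1) is either inconsistent or miscalibrated for every $y\in\mathcal Y$.*
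2. *The choice (2), which has $q=d$, satisfies the conditions on $m$ and $h$ in Assumption A.2 on a small ball around $(\theta_0,0)$. For every $P$ near $P_0$, the resulting posterior is consistent and has nominal limiting coverage for every $y\neq0$.*

Part 2 is a local form of Theorem 2 of Tang and Yang (2021), included to show that the bound is sharp. By part 1, the conclusion of their theorem fails on $\mathcal U'$ when $q<d$: the total variation distance to $N(\hat\theta,V_P/n)$ does not tend to zero. The set $\mathcal U'$ contains distributions whose density ratio to $P_0$ is uniformly as close to one as we like, so arbitrarily mild misspecification is enough.

### 4.2 Tuning by a single statistic

We now allow a tuning parameter to be an arbitrary function of the data. First take it to be a learning rate $\hat\beta_n$ that multiplies $m$ in (1).

**Theorem 2.** *Suppose Assumptions A.1, A.2 and B hold, with $q=0$, $d\ge2$ and any finite $k$. Let $y_1,y_2$ be linearly independent. There is an open dense subset $\mathcal U'$ of a neighborhood of $P_0$ with the following property. If $P\in\mathcal U'$ and $\hat\beta_n$ converges in $P$-probability to a constant in $(0,\infty)$, then the tempered posterior is either inconsistent or miscalibrated for at least one of $y_1,y_2$.*

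Tang and Yang observe that no learning rate calibrates both coefficients in their smoothed hinge example. For that loss and compactly supported continuous features, Theorem 2 shows that the difficulty persists for every fixed regular augmentation of the loss. The obstruction comes from the way in which a learning rate enters the posterior, since a differently placed scalar succeeds.

**Theorem 3.** *Let $\ell$ be any smooth loss, and let $\pi$ be continuous and positive on $\Theta$. Let $P$ be any distribution on $\mathcal X$ whose risk has a unique minimizer, interior to $\Theta$, with $H_P\succcurlyeq aI_d$ and $\Delta_P\succcurlyeq aI_d$. Then the $\theta$-marginal of (3) satisfies*
$$
d_{\rm TV}\big(\tilde\pi_n,\ N(\hat\theta,n^{-1}V_P)\big)\to0\quad\text{in probability}.
$$

This does not conflict with Theorem 1, because $\hat\tau$ is a nonlinear function of $\hat\theta$ and of many sample averages. It is not defined by a single estimating equation.

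## 5 Discussion

For regular posteriors of the form (1) and losses satisfying Assumption B, the $d$ multipliers of PETEL cannot be traded for any finite number of nuisance parameters. The result counts equations and is not a bound on running time. Likewise, Theorem 3 is an existence result. It uses order $d^3$ nuisance parameters, and we do not claim that it is a practical competitor to PETEL.

Some condition on the loss is necessary. For the mean, Assumption B fails, and the normal model with unknown covariance is calibrated with $q=0$.

The lower bounds concern exact limiting coverage. They do not exclude conservative intervals, and they do not say how small the coverage error can be for a given $k$. They also do not cover non-smooth losses or criteria that change with $n$, apart from the penalty and learning rate allowed above.

## References

- Baker, S. G. (1994). The multinomial-Poisson transformation. *The Statistician* 43, 495–504.
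- Bhattacharya, I. and Martin, R. (2022). Gibbs posterior inference on multivariate quantiles. *J. Statist. Plann. Inference* 218, 106–121.
- Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 1103–1130.
- Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.
- Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Amer. Statist. Assoc.* 113, 1656–1668.
- Di Pillo, G. and Grippo, L. (1979). A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.* 17, 618–628.
- Frazier, D. T., Drovandi, C. and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.
- Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108, 857–879.
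- Gohberg, I., Lancaster, P. and Rodman, L. (2005). *Indefinite Linear Algebra and Applications*. Birkhäuser.
- Hazewinkel, M., Marcus, S. I. and Sussmann, H. J. (1983). Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. *Systems Control Lett.* 3, 331–340.
- Hoff, P. and Wakefield, J. (2013). Bayesian sandwich posteriors for pseudo-true parameters. *J. Statist. Plann. Inference* 143. arXiv:1211.0087.
- Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* 6, 354–381.
- Luo, Y. and Cacicedo Germano, E. (2026). Learning rate selection for generalized Bayesian posteriors by covariance matching. arXiv:2612.21191.
- Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106, 465–478.
- Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica* 81, 1805–1849.
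- Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.
- Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92, 31–46.
- Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106, 479–486.
- Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
- Tang, R. and Yang, Y. (2021). Statistical inference for Bayesian risk minimization via exponentially tilted empirical likelihood. arXiv:2109.07792.

# Appendix

## A Applications of the Theoretical Results

Write $X=(Y,Z)$. Let $\mathcal Z$ be either $\mathbb R^d$ or, if there is an intercept, the hyperplane $\{Z_1=1\}$. We use the fact that a nonzero homogeneous polynomial cannot vanish identically on an affine hyperplane that misses the origin.

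### A.1 Example: pseudo-Huber, smoothed quantile and smoothed hinge losses

All three losses have the form
$$
\ell=\tfrac{\gamma}{2}\|\theta\|^2+\rho(u),\qquad u=Y-\theta^TZ,\qquad \rho(u)=b_1u+b_2\sqrt{u^2+\varepsilon^2},
$$
with $b_2,\varepsilon>0$ and $\gamma\ge0$. For the smoothed hinge loss, $Y\equiv1$ and $Z$ is the feature vector multiplied by the label.

**Proposition 1.** *Assumption B holds if $\mathcal X$ has nonempty interior in $\mathbb R\times\mathcal Z$. It also holds if $\mathcal X$ has nonempty interior in $\{1\}\times\mathbb R^d$ and $\theta_0\ne0$.*

*Proof.* Suppose $\partial_y^jF_{M,N}\in\mathcal F_{j-1}(\theta)$, with $y\neq0$ and $(M,N)\ne(0,0)$. The function $u$ is nonconstant on the ambient affine space, so we may use affine coordinates $(u,w)$ there. Both sides of the assumed linear relation are polynomials in $w$ with coefficients holomorphic in the strip $|\operatorname{Im}u|<\varepsilon$. The relation therefore extends to this strip and to complex $w$.

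Fix $w$, let $u\to i\varepsilon$ along the imaginary axis, and put $s=|u-i\varepsilon|$. For $r\ge1$, the derivative $\rho^{(r)}$ has exact order $s^{1/2-r}$. For $r\ge0$, the derivative $(\rho'^2)^{(r)}$ has exact order $s^{-1-r}$. Since $g=\gamma\theta-\rho'(u)Z$, every generator of $\mathcal F_{j-1}$ is $O(s^{-j-1/2})$, while
$$
\partial_y^jF_{M,N}=(-y^TZ)^j\Big\{\rho^{(j+2)}Z^TNZ+(\rho'^2)^{(j)}Z^TMZ\Big\}+O(s^{-j-1/2}).
$$

At $u=i\varepsilon$, as $w$ varies, $Z$ ranges over $\mathbb C^d$ or over a complex affine hyperplane that misses the origin. If $N\ne0$, choose $w$ so that $(y^TZ)Z^TNZ\ne0$ there. The display then has exact order $s^{-j-3/2}$. If $N=0$, choose $w$ so that $(y^TZ)Z^TMZ\ne0$, which gives exact order $s^{-j-1}$. Both cases contradict the relation. ∎

### A.2 Example: logistic regression

Let $\ell=\log(1+e^t)-Yt$, where $t=\theta^TZ$.

**Proposition 2.** *Assumption B holds if $\mathcal X$ contains $\{0,1\}\times O$ for a nonempty relatively open set $O\subset\mathcal Z$, and $\theta_0^TZ$ is nonconstant on $\mathcal Z$.*

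*Proof.* We have $g=(\sigma(t)-Y)Z$, where the logistic function $\sigma$ has simple poles at the odd multiples of $i\pi$. A relation $\partial_y^jF_{M,N}\in\mathcal F_{j-1}$ extends meromorphically to the complexification of $\mathcal Z$. The poles lie on infinitely many parallel hyperplanes, and a nonzero polynomial cannot vanish on all of them.

Subtract the relation at $Y=0$ from the relation at $Y=1$. The differences of $g$, $\nabla^2\ell$ and $gg^T$ are $-Z$, $0$ and $(1-2\sigma)ZZ^T$. Hence the right side has poles of order at most $j$. The left side is $(1-2\sigma)^{(j)}(y^TZ)^jZ^TMZ$, which has a pole of order $j+1$ unless $M=0$.

With $M=0$, the left side of the original relation is $\sigma^{(j+1)}(y^TZ)^jZ^TNZ$. It has a pole of order $j+2$ unless $N=0$. The generators of $\mathcal F_{j-1}$ have poles of order at most $j+1$, so $N=0$ as well. ∎

## B Proofs of the Main Results

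### B.1 Preliminaries

For $P$ near $P_0$, let $\lambda_P(\omega)$ be the root of $Ph=0$ near $\lambda_0(\omega)$, and put
$$
Q_P(\omega)=Pm(\cdot,\omega,\lambda_P(\omega)).
$$
Let $\omega(P)$ minimize $Q_P$, and let $\vartheta(P)$ be its $\theta$-component. Let $\Sigma_P$ be the $\theta$-block of $\{\nabla^2Q_P(\omega(P))\}^{-1}$.

Introduce the Lagrangian
$$
L(x,\psi)=m(x,\omega,\lambda)+\mu^Th(x,\omega,\lambda),\qquad \psi=(\theta,\eta,\lambda,\mu)\in\mathbb R^p,\quad p=d+k+2q.
$$
Let $E=(I_d,0)^T\in\mathbb R^{p\times d}$, so that $\theta=E^T\psi$. Complete $\omega(P)$ to a point $\psi(P)$ by taking $\lambda=\lambda_P(\omega(P))$ and the unique $\mu$ for which $P\nabla_\lambda L=0$. Put
$$
J_P=P\nabla^2_\psi L(\cdot,\psi(P)).
$$

**Lemma 1.** *Under Assumptions A.1 and A.2, the following hold for all $P$ in a neighborhood $\mathcal U$ of $P_0$.*

*(a) The point $\psi(P)$ is a locally unique solution of $P\nabla L=0$ and depends smoothly on $P$. The matrix $J_P$ is nonsingular and has exactly $q$ negative eigenvalues. Moreover, $\Sigma_P=E^TJ_P^{-1}E$.*

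*(b) If $\vartheta=\theta^*$ on a neighborhood of $P$, then*
$$
E^TJ_P^{-1}\nabla L(\cdot,\psi(P))=H_P^{-1}g(\cdot,\theta^*(P)). \tag{4}
$$

*(c) Multiply $m$ in (1) by $\hat\beta_n$, where $\hat\beta_n\to\beta\in(0,\infty)$ in probability. The posterior concentrates at $\omega(P)$. If $\vartheta=\theta^*$ near $P$, the total variation distance between its $\theta$-marginal and $N(\hat\theta,\Sigma_P/(n\beta))$ tends to zero in probability.*

In the last case, the coverage of the interval for $y^T\theta$ converges to
$$
2\Phi\Big(z_{\alpha/2}\sqrt{\frac{y^T\Sigma_Py}{\beta\,y^TV_Py}}\Big)-1, \tag{5}
$$
where $\Phi$ is the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. When Assumption B is in force, we shrink $\mathcal U$ so that it holds at $\theta^*(P)$ for all $P\in\mathcal U$.

For $\xi\in\mathbb R^p$, write $\xi L=\xi^T\nabla L(\cdot,\psi)\in C(\mathcal X)$. With $\psi=\psi(P)$ and $g=g(\cdot,E^T\psi)$, define
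$$
\begin{aligned}
S_P&=\{\xi L:\ \xi\in\mathbb R^p\},\\
G_P&=\{\xi\in\mathbb R^p:\ \xi L\in\operatorname{span}(g_1,\dots,g_d)\},\\
I_P&=\{\xi\in G_P:\ \xi^TJ_P\xi'=0\text{ for all }\xi'\in G_P\}.
\end{aligned}
$$
The spaces $S_P$ and $G_P$ depend on $P$ only through $\psi(P)$.

Call a subspace *isotropic* if the bilinear form $J_P$ vanishes on it. Such a subspace meets the $(p-q)$-dimensional positive spectral subspace of $J_P$ only at zero. Therefore
$$
\text{every isotropic subspace has dimension at most }q. \tag{6}
$$
In particular, $\dim I_P\le q$.

Call $\delta\in\mathcal D$ a *level direction* at $P$ if $\delta f=0$ for all $f\in S_P$. For such $\delta$, put $P_t=P+t\delta$. Lemma 1(a) gives $\psi(P_t)=\psi(P)$ for small $t$. If $\vartheta=\theta^*$ near $P$, then $\theta^*(P_t)$ is also constant, and so
$$
H_{P_t}=H_P+t\,\delta\nabla^2\ell,\qquad \Delta_{P_t}=\Delta_P+t\,\delta(gg^T),\qquad J_{P_t}=J_P+t\,\delta\nabla^2L .
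$$
The next lemma shows that there are many level directions.

**Lemma 2.** *Suppose Assumptions A.1, A.2 and B hold and $q<d$. Suppose $\vartheta=\theta^*$ on a nonempty open set $\mathcal V\subset\mathcal U$. Then there is $P\in\mathcal V$ such that:*

*(a) $\dim I_{P'}$ is constant for $P'$ near $P$;*

*(b) the space $\mathcal L=\{(\delta\nabla^2\ell,\ \delta(gg^T)):\ \delta\text{ is a level direction at }P\}$ has codimension at most $\dim I_P$ in $\mathbb S\times\mathbb S$.*

We will use level directions of one form. Write $H_P=RR^T$, and suppose that
$$
\delta\nabla^2\ell=R\operatorname{diag}(a_1,\dots,a_d)R^T,\qquad \delta(gg^T)=0. \tag{7}
$$
With $w=R^{-1}y$ and $\tilde\Delta=R^{-1}\Delta_PR^{-T}\succ0$, we then have
$$
y^TV_{P_t}y=\sum_{i,j=1}^d\frac{w_iw_j\tilde\Delta_{ij}}{(1+ta_i)(1+ta_j)}. \tag{8}
$$
Let $c\ne0$, and suppose $a_i=c$ for some $i$ with $w_i\ne0$. Then (8) has a double pole at $t=-1/c$, because the coefficient of $(1+tc)^{-2}$ is
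$$
\sum_{i,j:\ a_i=a_j=c}w_iw_j\tilde\Delta_{ij}>0 .
$$

### B.2 Proof of Theorem 1

**Step 1: reduction.** A finite intersection of open dense sets is open and dense, so it suffices to treat one vector $y\ne0$. Let
$$
\mathcal U'=\{\vartheta\ne\theta^*\}\ \cup\ \big\{P\in\operatorname{int}\{\vartheta=\theta^*\}:\ y^T\Sigma_Py\ne y^TV_Py\big\}.
$$
This set is open. By Lemma 1(c) and (5) with $\beta=1$, the conclusion of part 1 holds on it. If it is not dense in $\mathcal U$, there is a nonempty open set $\mathcal V\subset\mathcal U$ on which
$$
\vartheta(P)=\theta^*(P),\qquad y^T\Sigma_Py=y^TV_Py. \tag{9}
$$
Take $P\in\mathcal V$ from Lemma 2, and put $r=\dim I_P\le q<d$. We construct an isotropic subspace of dimension $d$, which contradicts (6).

**Step 2: a line with $d-r$ double poles.** The factor $R$ may be multiplied on the right by any orthogonal matrix, so we may assume that $w=R^{-1}y$ has no zero entry. By Lemma 2(b), the vectors $(a_1,\dots,a_d)$ that arise in (7) from level directions form a subspace of dimension at least $d-r$.

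Such a subspace projects onto some set of $d-r$ coordinates. It therefore contains a vector with $d-r$ distinct nonzero entries $c_1,\dots,c_{d-r}$. Fix a corresponding level direction $\delta$. Then (8) has a double pole at each point $-1/c_l$.

**Step 3: the posterior variance along the line.** For small $t$, the space $G=G_{P_t}$ does not depend on $t$. Write $G=G'\oplus I_P$. The form $J_P$ is nondegenerate on $G'$, and hence so is $J_{P_t}$ for small $t$. Thus $G'\cap I_{P_t}=\{0\}$, and Lemma 2(a) gives $G=G'\oplus I_{P_t}$.

By (4), the vector $e_t=J_{P_t}^{-1}Ey$ lies in $G$. Let $e_t'$ be its component in $G'$ under the last decomposition. Since $I_{P_t}$ is $J_{P_t}$-orthogonal to $G$,
$$
\xi^TJ_{P_t}e_t'=\xi^TEy\quad\text{for all }\xi\in G',\qquad
y^T\Sigma_{P_t}y=e_t^TJ_{P_t}e_t=e_t'^TJ_{P_t}e_t' .
$$
Let the columns of $B$ be a basis of $G'$, and set
$$
K_0=B^TJ_PB,\qquad K_1=B^T(\delta\nabla^2L)B,\qquad A=K_0^{-1}K_1,\qquad b=B^TEy .
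$$
Solving for $e_t'$ gives
$$
y^T\Sigma_{P_t}y=b^T(K_0+tK_1)^{-1}b=b^T(\mathrm{Id}+tA)^{-1}K_0^{-1}b. \tag{10}
$$

**Step 4: counting isotropic vectors.** By (9), the rational functions (8) and (10) agree for small $t$, so they agree identically. If $c_l$ were a semisimple eigenvalue of $A$, or not an eigenvalue, then (10) would have at most a simple pole at $-1/c_l$. Hence $A$ has a Jordan block of size at least two at $c_l$. There are therefore real vectors $f_l\ne0$ and $f_l'$ with
$$
(A-c_l)f_l=0,\qquad (A-c_l)f_l'=f_l .
$$

Since $K_0A=K_1$ is symmetric,
$$
f_l^TK_0f_l=f_l'^TK_0(A-c_l)f_l=0,\qquad (c_l-c_{l'})\,f_l^TK_0f_{l'}=0 .
$$
The vectors $f_l$ are linearly independent, because their eigenvalues are distinct. So $Bf_1,\dots,Bf_{d-r}$ span an isotropic subspace of $G'$ of dimension $d-r$. Its direct sum with $I_P$ is isotropic and has dimension $d>q$. This contradicts (6) and proves part 1.

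**Step 5: attainment.** For the choice (2), we have $P\nabla_\lambda h=\Delta_P$ at $\theta=\theta^*(P)$ and $\lambda=0$. With $z=\theta-\theta^*(P)$, the implicit function theorem gives $\lambda_P=-\Delta_P^{-1}H_Pz+O(\|z\|^2)$. Consequently,
$$
-\lambda_P^TPg=z^TV_P^{-1}z+O(\|z\|^3),\qquad Pe^{\lambda_P^Tg}=1-\tfrac12z^TV_P^{-1}z+O(\|z\|^3).
$$
It follows that
$$
Q_P(\theta,\eta)=1+\tfrac12\eta^2+\tfrac12z^TV_P^{-1}z+O\big(\|(z,\eta)\|^3\big).
$$
So the conditions of Assumption A.2 hold on a small ball, with $\vartheta=\theta^*$ and $\Sigma_P=V_P$ near $P_0$. Part 2 follows from Lemma 1(c) and (5). ∎

### B.3 Proof of Theorem 2

Suppose $\vartheta=\theta^*$ near $P$. By (5), whatever the limit $\beta$, the posterior is miscalibrated for $y_1$ or $y_2$ unless
$$
\frac{y_1^T\Sigma_Py_1}{y_2^T\Sigma_Py_2}=\frac{y_1^TV_Py_1}{y_2^TV_Py_2}. \tag{11}
$$
As in Step 1 above, it suffices to rule out a nonempty open set on which both $\vartheta=\theta^*$ and (11) hold. Suppose there is one, and take $P$ from Lemma 2. Since $q=0$, we have $J_P\succ0$, $I_P=\{0\}$ and $\mathcal L=\mathbb S\times\mathbb S$.

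Choose $R$ so that the first entry of $R^{-1}y_2$ is zero and the first entry of $R^{-1}y_1$ is not. Take the level direction (7) with $(a_1,\dots,a_d)=(1,0,\dots,0)$. By (8), the right side of (11) along $P_t$ is a rational function
$$
\varrho(t)=c\,(1+t)^{-2}+O(|1+t|^{-1})\quad\text{as }t\to-1,\qquad c>0 .
$$
Consider the arc $t=-1+\epsilon e^{i\phi}$, with $\phi\in[\pi/3,2\pi/3]$. For small $\epsilon$, the real part of $\varrho$ is negative on this arc and its imaginary part changes sign. Hence $\varrho$ takes a negative real value in the upper half-plane.

On the other hand, $J_P\succ0$ and $\delta\nabla^2L$ can be simultaneously diagonalized by congruence. Thus, for $j=1,2$,
$$
\sigma_j(t):=y_j^T\Sigma_{P_t}y_j=\sum_{l=1}^p\frac{b_{jl}^2}{1+ts_l},
$$
where the $s_l$ and $b_{jl}$ are real and $b_{j1},\dots,b_{jp}$ are not all zero. For $\operatorname{Im}t>0$,
$$
\operatorname{Im}\{t\sigma_j(t)\}=\sum_l\frac{b_{jl}^2\operatorname{Im}t}{|1+ts_l|^2}>0 .
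$$
The ratio of two points in the open upper half-plane is never a negative real number. So $\sigma_1/\sigma_2$ and $\varrho$ are different rational functions, which contradicts (11). ∎

### B.4 Proof of Theorem 3

Change variables linearly to $(\varphi,s)$, where $s=(z,u,\xi)$. The exponent in (3) becomes
$$
-n\kappa_1\mathcal R_n(\varphi)-\tfrac n2s^TW_n(\varphi)s
$$
for a symmetric matrix $W_n(\varphi)$. By the uniform law of large numbers and the consistency of $\hat\theta$, the function $W_n$ converges uniformly in probability to a continuous function $W$.

**Step 1: the limiting quadratic form.** At $\theta^*=\theta^*(P)$, write $H=H_P$, $\bar\Gamma=\Delta_P-\kappa_1^{-1}H$ and $\bar C=(-H,\bar\Gamma)$. The choice of constants gives
$$
\bar\Gamma\succcurlyeq\frac a2I_d,\qquad \kappa_2I_d-\bar\Gamma^{-1}\succcurlyeq\frac2aI_d .
$$
Lagrange's identity, applied to each row of $\bar C$, gives
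$$
\|\bar C\|_{\rm F}^2\|v\|^2=\|\bar Cv\|^2+\|\bar C\wedge v\|^2 .
$$
Put $e=\bar Cv=\bar\Gamma u-Hz$. Since $\hat\tau\to\|\bar C\|_{\rm F}^2$,
$$
\begin{aligned}
s^TW(\theta^*)s&=2u^THz-u^T\bar\Gamma u+\kappa_2\|e\|^2+\kappa_2\|\xi-\bar C\wedge v\|^2\\
&=z^TH\bar\Gamma^{-1}Hz+e^T(\kappa_2I_d-\bar\Gamma^{-1})e+\kappa_2\|\xi-\bar C\wedge v\|^2 .
\end{aligned}
$$
The linear map $s\mapsto(z,e,\xi-\bar C\wedge v)$ is invertible. Hence $W(\theta^*)\succ0$, and under $N(0,W(\theta^*)^{-1})$ the component $z$ has covariance
$$
H^{-1}\bar\Gamma H^{-1}=V_P-\kappa_1^{-1}H^{-1}. \tag{12}
$$

**Step 2: Laplace approximation.** Choose a closed ball around $\theta^*$ in the interior of $\Theta$ on which $W$ and the risk Hessian are uniformly positive definite. Add the constant $n\kappa_1\mathcal R_n(\hat\theta)$ to the exponent. For $\varphi$ outside the ball, uniqueness of $\theta^*$ and the constraint $\|s\|\le n^{-1/4}$ bound the exponent by $-cn+O_P(\sqrt n)$, for some $c>0$. This region has exponentially small integral.

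Inside the ball, put $\varphi=\hat\theta+\varphi'/\sqrt n$ and $s=s'/\sqrt n$. With probability tending to one, the integrand is bounded by a fixed Gaussian function of $(\varphi',s')$. It converges in probability, uniformly on compact sets, to
$$
\pi(\theta^*)\exp\Big\{-\frac{\kappa_1}{2}\varphi'^TH\varphi'-\frac12s'^TW(\theta^*)s'\Big\}.
$$
So the posterior of $(\varphi',s')$ converges in total variation to the corresponding product of two Gaussian laws. Finally, $\sqrt n(\theta-\hat\theta)=\varphi'+z'$. By (12), its limiting covariance is $\kappa_1^{-1}H^{-1}+V_P-\kappa_1^{-1}H^{-1}=V_P$. ∎

## C Proofs of the Technical Lemmas

We use one duality fact. If $S\subset C(\mathcal X)$ is finite-dimensional and $f\in C(\mathcal X)$, then
$$
\delta f=0\text{ for every }\delta\in\mathcal D\text{ that annihilates }S
\quad\Longleftrightarrow\quad f\in S+\mathbb R1. \tag{13}
$$
For the nontrivial direction, take $\delta=uP_0$, where $u$ is the residual of $f$ after projection onto $S+\mathbb R1$ in $L^2(P_0)$. Then $P_0u^2=0$, so $u=0$ because $P_0$ has full support.

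### C.1 Proof of Lemma 1

By the implicit function theorem and the compactness of $\Omega$, the root $\lambda_P$ exists and is unique in a small tube for $P$ near $P_0$. Moreover, $Q_P\to Q_{P_0}$ uniformly with two derivatives as $P\to P_0$. Hence $Q_P$ has a unique minimizer, which is interior and nondegenerate. The same holds for the risk.

*(a)* By construction, $P\nabla L=0$ at $\psi(P)$. The $(\lambda,\mu)$-block of $J_P$ is
$$
\begin{pmatrix}*&(P\nabla_\lambda h)^T\\ P\nabla_\lambda h&0\end{pmatrix}.
$$
It is nonsingular, and its quadratic form vanishes on a subspace of half its dimension. So it has $q$ positive and $q$ negative eigenvalues.

The function $Q_P(\omega)$ is the value of $PL$ at its stationary point in $(\lambda,\mu)$. The Schur complement of this block is therefore $\nabla^2Q_P\succ0$. This gives the eigenvalue count and the formula for $\Sigma_P$. Smoothness and local uniqueness follow from the implicit function theorem, since $P\nabla L$ is smooth in $\psi$ and linear in $P$.

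*(b)* Differentiating the two stationarity equations in a direction $\delta\in\mathcal D$ gives
$$
d\psi(P)[\delta]=-J_P^{-1}\delta\nabla L,\qquad d\theta^*(P)[\delta]=-H_P^{-1}\delta g. \tag{14}
$$
Since $E^T\psi=\theta^*$ near $P$, every $\delta$ annihilates the difference of the two sides of (4). By (13), this difference is constant. It has $P$-mean zero, so it vanishes.

*(c)* Let $Q_n=Q_{P_n}$. The uniform law of large numbers applies to $m$, $h$ and their derivatives. So $\lambda_n$ exists with probability tending to one, and $Q_n\to Q_P$ uniformly with two derivatives. The minimizer $\hat\omega$ of $Q_n$ therefore converges to $\omega(P)$. For some $c>0$, with probability tending to one,
$$
Q_n(\omega)-Q_n(\hat\omega)\ge c\|\omega-\hat\omega\|^2\quad\text{on }\Omega .
$$
The penalty is uniformly $o(n)$, so the posterior concentrates at $\omega(P)$.

Now suppose (4) holds. The completion $\hat\psi$ of $\hat\omega$ is consistent and solves $P_n\nabla L=0$. Thus
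$$
\hat\psi-\psi(P)=-J_P^{-1}P_n\nabla L+o_P(n^{-1/2}).
$$
By (4) and the corresponding expansion of $\hat\theta$, we get $E^T\hat\psi=\hat\theta+o_P(n^{-1/2})$.

Put $\omega=\hat\omega+s/\sqrt n$. Since $\nabla\mathcal R_n(E^T\hat\psi)=O_P(n^{-1/2})$, the penalty differs from its value at $s=0$ by at most $o_P(1)(\|s\|+\|s\|^2)$. The rescaled posterior kernel thus has a Gaussian envelope. It converges, uniformly on compact sets, to a multiple of $\exp\{-\tfrac\beta2s^T\nabla^2Q_P(\omega(P))s\}$. Dominated convergence and marginalization finish the proof. ∎

### C.2 Proof of Lemma 2

The rank of a continuous matrix function is constant on the nonempty open set where it is largest. We use this repeatedly, applying it to Gram matrices in $L^2(P_0)$ when the objects are functions.

**Step 1: constant dimensions.** Shrink $\mathcal V$ so that $s=\dim S_P$ is constant. By (4), $S_P$ contains the $d$-dimensional space $\operatorname{span}(g)$. Hence $G_P$ has constant dimension $p-s+d$. As the kernel of a continuous family of linear maps of constant rank, it varies continuously with $P$. Shrink $\mathcal V$ again so that the restriction of $J_P$ to $G_P$ has constant rank. Then (a) holds throughout $\mathcal V$.

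Let $T_P$ be the range of $d\psi(P)$. Elements of $S_P$ have $P$-mean zero, so (13) and (14) give $\dim T_P=s$. We claim that
$$
T_P\cap G_P\cap\ker E^T\subset I_P. \tag{15}
$$
Indeed, let $\xi'=-J_P^{-1}\delta\nabla L$ satisfy $E^T\xi'=0$. Then $\delta g=0$ by (4). So $\xi^TJ_P\xi'=-\delta(\xi L)=0$ for every $\xi\in G_P$.

**Step 2: a manifold of limiting values.** Through a point of $\mathcal V$, choose an $s$-dimensional affine slice on which $d\psi$ is injective at that point. The map $\psi$ sends a small piece of this slice diffeomorphically onto an $s$-dimensional manifold $\mathcal N\subset\mathbb R^p$. For $P$ in this piece, the tangent space of $\mathcal N$ at $\psi(P)$ lies in $T_P$ and has the same dimension, so it equals $T_P$.

For $j\in\{-1,0\}$, let $f_1,f_2,\dots$ be the finite list of generators of $\mathcal F_j$. Consider the linear maps
$$
(\xi,c)\ \longmapsto\ \xi L-\sum_ic_if_i(\cdot,E^T\psi),\qquad \xi\text{ tangent to }\mathcal N\text{ at }\psi .
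$$
They depend smoothly on $\psi$. Shrink $\mathcal N$ so that both families have constant rank. Their kernels then form smooth vector bundles. Consequently, any tangent vector $\xi$ with $\xi L\in\mathcal F_j$ extends to a local smooth vector field with the same property and with smooth coefficients $c_i$.

Fix $P$ in the slice with $\psi(P)\in\mathcal N$, and put
$$
U_j=\{\xi\in T_P:\ \xi L\in\mathcal F_j\},\qquad j=-1,0 .
$$
Since $P(\xi L)=0$ and $Pg=0$, we have $U_{-1}=T_P\cap G_P$. The map $\xi\mapsto\xi L$ sends $T_P$ into $S_P$, and these spaces have equal dimension. Hence
$$
\dim U_j\ge\dim(S_P\cap\mathcal F_j). \tag{16}
$$
In particular, $\dim U_{-1}\ge d>q\ge\dim I_P$. By (15), there is $\chi\in U_{-1}$ with $y:=E^T\chi\ne0$.

**Step 3: $U_0=U_{-1}$.** Suppose instead that there is $\zeta_0\in U_0\setminus U_{-1}$. Extend $\chi$ and $\zeta_0$ to vector fields as in Step 2.

Let $\mathcal A_j$ be the set of functions of $(x,\psi)$, for $\psi\in\mathcal N$ near $\psi(P)$, that are linear combinations of the generators of $\mathcal F_j(E^T\psi)$ with coefficients smooth in $\psi$. Differentiation along any smooth vector field on $\mathcal N$ maps $\mathcal A_j$ into $\mathcal A_{j+1}$. We have
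$$
\chi L\in\mathcal A_{-1},\qquad \zeta_0L-F_{M,N}\in\mathcal A_{-1},
$$
where $M$ and $N$ are smooth $\mathbb S$-valued functions that are not both zero at $\psi(P)$.

Define the Lie brackets $\zeta_{j+1}=[\chi,\zeta_j]$. We show by induction that
$$
\zeta_jL-\partial_y^jF_{M,N}\in\mathcal A_{j-1}. \tag{17}
$$
Here $y=E^T\chi$, $M$ and $N$ are evaluated at the current point $\psi$ and are held fixed when $\partial_y^j$ is applied. The case $j=0$ is given above. For the induction step, write
$$
\zeta_{j+1}L=\chi(\zeta_jL)-\zeta_j(\chi L).
$$
The last term lies in $\mathcal A_0\subset\mathcal A_j$. Applying $\chi$ to the remainder in (17) also gives an element of $\mathcal A_j$. When $\chi$ is applied to $\partial_y^jF_{M,N}$, differentiating the coefficients $y,M,N$ gives an element of $\mathcal A_j$, and differentiating through $\theta$ gives $\partial_y^{j+1}F_{M,N}$. This proves (17).

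Now evaluate at $\psi(P)$. By (17) and Assumption B, $\zeta_jL\in\mathcal F_j\setminus\mathcal F_{j-1}$ for every $j\ge0$. These functions are therefore linearly independent. But they all lie in $S_P$, which has dimension at most $p$. This contradiction shows that $U_0=U_{-1}$.

**Step 4: the codimension of $\mathcal L$.** By (16), Step 3 and (15),
$$
\dim(S_P\cap\mathcal F_0)\le\dim U_{-1}\le d+\dim I_P. \tag{18}
$$
By (13), the annihilator of $\mathcal L$ under the trace pairing consists of the pairs $(N,M)$ with $F_{M,N}\in S_P+\mathbb R1$. Assumption B with $j=0$ says that $(M,N)\mapsto F_{M,N}$ is an isomorphism from $\mathbb S\times\mathbb S$ onto $\mathcal F_0/\mathcal F_{-1}$. Also, $\mathcal F_{-1}\subset S_P+\mathbb R1$ and $1\notin S_P$. The annihilator is therefore isomorphic to
$$
\big((S_P\cap\mathcal F_0)\oplus\mathbb R1\big)\big/\mathcal F_{-1},
$$
which has dimension $\dim(S_P\cap\mathcal F_0)-d$. By (18), this is at most $\dim I_P$, which proves (b). ∎
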